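# Sending two units of flow through a bridge network is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bridge network, the capacity of an arc bounds the total flow travelling on it at any moment. Melkonian proved that it is NP-hard to decide whether two units of flow can cross a path of doubled unit-capacity arcs by a given deadline. We prove that this same problem, with fractional flow and times written in binary, is EXPTIME-complete. We also classify the problem on acyclic networks with one source, one sink and integer capacities. For every fixed demand and every fixed bound on the number of short arcs, it is in P, NP-complete, PSPACE-complete or EXPTIME-complete, and we determine which. An arc is short if its transit time is at most the deadline minus the source–sink distance.

## 1. Introduction

A dynamic network is a directed graph $G=(V,E)$ whose arcs have capacities $u_e$ and transit times $\tau_e$. Here both are positive integers written in binary, time is discrete, and flow may be fractional. In a *bridge network*, arc $e$ may hold at most $u_e$ units at once. The *bridge problem* asks whether a demand $d$ can be sent from a source $s$ to a sink $t$ within a time horizon $T$, which is also written in binary.

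If capacities bound inflow rates instead, the problem is solvable in polynomial time. This is due to Ford and Fulkerson [3], and to Hoppe and Tardos [5] for several terminals. Bridge capacities were introduced by Melkonian [8], who gave a linear program of size polynomial in $|E|$ and $T$. He proved weak NP-hardness for $d=2$ and unit capacities on *double paths*, in which each node is joined to the next by two parallel arcs. Dressler and Skutella [2] gave an approximation scheme that relaxes the horizon and the capacities. Hamacher and Kinscherff [4] proved that the version with integer flows is strongly NP-hard.

We show that Melkonian's special case is already EXPTIME-complete (Theorem 1). It therefore has no polynomial algorithm, whether or not P equals NP. The problem is called NP-complete in [8], but only hardness is proved there. By our result, membership in NP would imply NP = EXPTIME.

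We then locate the source of the difficulty. Call an arc *short* if $\tau_e\le T-\operatorname{dist}(s,t)$, and *long* otherwise. For a fixed rational $d>0$ and a fixed integer $k\ge0$, let BDT$(d,k)$ be the bridge problem with demand $d$ on acyclic networks with at most $k$ short arcs. Theorem 2 gives the following classification.

| | $k\le1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $d\le1$ | in P | in P | in P |
| $1<d\le2$ | NP-complete | PSPACE-complete | EXPTIME-complete |
| $d>2$ | NP-complete | EXPTIME-complete | EXPTIME-complete |

The instances built in [8] have no short arcs, so they belong to the first column. All our results hold both with and without storage at the nodes.

Several ingredients come from earlier work. We retain the parallel arcs and the tight horizon of [8]. Packing equations into the digits of one number is the usual subset-sum technique [7], and Section 6 uses the disjunctive formulation of Balas [1]. Lemma 3 combines two known ideas: flows with equality constraints can express linear programs (Itai [6]), and succinct descriptions raise complexity (Papadimitriou and Yannakakis [11]). Orlin [9] found a related increase for periodic problems. Our main work is to make a constant number of bridge arcs test the equality of probability distributions with exponentially large support.

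Section 2 fixes the model, and Section 3 proves the upper bounds. Section 4 gives a general network construction, which is applied to two units in Section 5 and to other demands in Section 6.

## 2. Long arcs and short arcs

All networks below are acyclic. A *trip* is an $s$–$t$ path $e_1,\dots,e_r$ with integer entry times $\theta_1,\dots,\theta_r$ such that
$$\theta_1\ge0,\qquad \theta_{i+1}=\theta_i+\tau_{e_i},\qquad \theta_r+\tau_{e_r}\le T.$$
If storage is allowed, the middle condition becomes $\theta_{i+1}\ge\theta_i+\tau_{e_i}$.

A *flow* gives nonnegative weights to trips, and its *value* is the total weight. It is *feasible* if, for every arc $e$ and integer $\alpha$, the trips entering $e$ during $[\alpha,\alpha+\tau_e)$ have total weight at most $u_e$.

By path decomposition in the time-expanded network, this is equivalent to the linear program of [8], with holdover arcs added if storage is allowed. That program has at most exponential size, so the problem is in EXPTIME.

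Put $\Delta=T-\operatorname{dist}(s,t)$. If $\Delta<0$, there are no trips. If $\Delta\ge0$ and $d\le1$, one shortest path carries the whole demand. From now on we fix $d=p/q>1$, with $p$ and $q$ positive integers.

A trip can enter $e=(v,w)$ only between times $\operatorname{dist}(s,v)$ and $T-\tau_e-\operatorname{dist}(w,t)$. This interval has length at most $\Delta$. If $e$ is long, one window contains all these entry times. Thus **the capacity of a long arc simply bounds the total flow that uses it**. A short arc, in contrast, may impose exponentially many constraints.

## 3. Solving instances with few short arcs

Fix a set $D$ of arcs that contains all short arcs. For $e\in D$, an *$e$-group* is a nonempty multiset of at most $\lceil d\rceil$ trips that respects the capacity of $e$ when each member has weight 1. Its members need not use $e$.

A *cluster* is a nonempty multiset of trips together with a partition into $e$-groups for each $e\in D$. Its *profile* $\pi$ has $|E|+1$ coordinates:

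- $\pi_0$ is the number of members;
- for $e\notin D$, $\pi_e$ is the number of members that use $e$;
- for $e\in D$, $\pi_e$ is $u_e$ times the number of $e$-groups.

**Lemma 1.** *A feasible flow of value $d$ exists if and only if there are profiles $\pi^i$ and numbers $\lambda_i\ge0$ with*
$$\sum_i\lambda_i\pi^i_0=d,\qquad \sum_i\lambda_i\pi^i_e\le u_e\quad(e\in E).\tag{1}$$

**Proof.** *If:* Give weight $\lambda_i$ to each member of the $i$th cluster. This cluster contributes at most $\lambda_i\pi^i_e$ to any window of $e$.

*Only if:* Take a rational feasible flow, with common denominator $N$. View it as a multiset of $dN$ trips of weight $1/N$. For $e\in D$, list the trips using $e$ in order of entry time, followed by the other trips. Deal this list cyclically into $N$ parts.

The trips entering $e$ in one window are consecutive in the list, and there are at most $u_eN$ of them. Each part receives at most $u_e$ of these, and at most $\lceil d\rceil$ trips altogether. Hence the parts are $e$-groups. The resulting cluster satisfies (1) with $\lambda=1/N$. ∎

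**Proposition 1.** *BDT$(d,1)$ is in NP. If $d\le2$, then BDT$(d,2)$ is in PSPACE.*

**Proof.** Join two members of a cluster whenever they share a group. The connected components are clusters, and their profiles add up to the original profile. So connected clusters suffice in (1). By Carathéodory's theorem for cones, any solution of (1) can be reduced to use at most $|E|+1$ of its profiles.

If there is at most one short arc, take $|D|=1$. A connected cluster is then a single group. We guess at most $|E|+1$ groups and test (1) by linear programming.

Now let $d\le2$ and $|D|=2$. Groups have at most two members, so a component is a path or an even cycle $P_1,P_2,\dots$ whose edges alternate between the two partitions. There are at most $Q=(T+2)^{|E|}$ distinct trips.

If a component has more than $2Q$ members, then $P_i$ and $P_j$ are copies of the same trip for some $i<j$ with $j-i$ even. Exchange these two copies in the partition that contains the group $\{P_{j-1},P_j\}$. This splits off the cycle $P_i,\dots,P_{j-1}$ and preserves the total profile. Hence components with at most $2Q$ members suffice.

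Such a component can be guessed one member at a time, checking each group as it is formed. We store only the first trip, the last two trips and the profile counters, which takes polynomial space. We do this at most $|E|+1$ times and then test (1). Savitch's theorem, NPSPACE = PSPACE [10], finishes the proof. ∎

## 4. Encoding linear equations in a bridge network

Our reductions pass through an intermediate object. A *scheme with $k$ checkpoints* consists of:

- 0/1 variables, divided into blocks $X_0,\dots,X_k$, each variable having a prescribed mean;
- integer linear equations, and nonempty clauses $x_1\vee\dots\vee x_r$ without negations, each involving only one block;
- for $h=1,\dots,k$, an integer affine form $\mathrm{out}_h$ on $X_{h-1}$, an integer affine form $\mathrm{in}_h$ on $X_h$, and a positive integer *width* $w_h$.

An assignment is *valid* if it satisfies the equations, the clauses and the *links* $\mathrm{out}_h=\mathrm{in}_h$. We write $y_h$ for the common value in link $h$. A *solution* is a probability distribution on valid assignments that has the prescribed means and satisfies
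$$\Pr(\alpha\le y_h<\alpha+w_h)\le 1/d\qquad(h=1,\dots,k,\ \ \alpha\in\mathbb Z).\tag{2}$$
Allowing real $\alpha$ gives the same condition. Consequently, (2) is unaffected when $y_h$ and $w_h$ are multiplied by the same positive integer.

Given a scheme in which all means equal $1/d$, we construct a network in three steps.

**Step 1: preparation.** Give each clause its own fresh copies of its variables, tied to the originals by equations. Then, for every variable $x$ now present, add $p-1$ variables $x^{(2)},\dots,x^{(p)}$ to its block, together with the *padding equation*
$$q-x-x^{(2)}-\dots-x^{(p)}=0.$$
All new variables have prescribed mean $1/d$.

Solvability is unchanged. Indeed, given $x$, set a uniformly random set of $q-x$ of its padding variables to 1. Each of them then has mean $(q-q/p)/(p-1)=1/d$. After this step the clauses are disjoint, and each variable occurs in exactly one padding equation.

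**Step 2: one equation.** List all equations and links as $F_1=0,\dots,F_J=0$, with the padding equations last and signed as above. Link $h$ appears as $F_{j(h)}=\mathrm{out}_h-\mathrm{in}_h$. Let $B_j$ be 1 plus the sum of the absolute values of the coefficients of $F_j$, including its constant term. Put
$$M_1=1,\qquad M_{j+1}=M_jB_j,\qquad F=\sum_{j=1}^J M_jF_j=f_0-\sum_x a_xx.$$

On a 0/1 assignment, $F=0$ holds only if every $F_j=0$. Otherwise, reducing modulo $M_{j+1}$ shows that the first nonzero $F_j$ is divisible by $B_j$, although $|F_j|<B_j$.

Moreover, $a_x\ge1$ for every $x$. The padding equation $F_j$ of $x$ contributes $M_j$ to $a_x$. Later equations do not contain $x$, and earlier ones contribute at most $\sum_{i<j}M_i(B_i-1)=M_j-1$ in absolute value.

Let $A=\sum_x a_x$. Taking expectations shows that a solvable scheme has $f_0=A/d$. If this equality fails, we output a fixed no-instance, namely two parallel unit arcs of transit time 2 with $T=1$. Assume from now on that it holds.

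**Step 3: the network.** All capacities are 1. Put $K=2A+1$. Each variable $x$ has an arc $e_x$ of transit time $K-a_x$, and a path sets $x=1$ exactly when it uses $e_x$. These arcs are placed in pieces of two kinds.

- For a variable $x$ in no clause, the piece consists of $e_x$ and $\lceil d\rceil-1$ arcs parallel to it, each of transit time $K$.
- For a clause $x_1\vee\dots\vee x_r$, the piece contains node-disjoint arcs $e_{x_i}=(b_i,b_i')$, an entrance $b_0'$ and an exit $b_{r+1}$. For $0\le i<j\le r+1$ with $(i,j)\ne(0,r+1)$, it has $\lceil d\rceil$ parallel *connectors* from $b_i'$ to $b_j$, of transit time $(2(j-i)-1)K$.

The paths through a clause piece realize exactly the assignments that satisfy the clause. Such a path has length $(2r+1)K-\sum_i a_{x_i}x_i$.

Place in series the pieces of $X_0$, an arc $g_1$, the pieces of $X_1$, an arc $g_2$, and so on up to the pieces of $X_k$. The checkpoint arc $g_h$ has transit time $M_{j(h)}w_h$. Every $s$–$t$ path has length $C-\sum_x a_xx$ for one constant $C$. Set $T=C-f_0$, so that this length equals $T+F$.

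We have $\Delta=A-f_0\le A$. Every arc other than $g_1,\dots,g_k$ has transit time at least $A+1$ and is therefore long. The construction takes polynomial time.

If $d=2$ and there are no clauses, we also put an unusable arc of transit time $T+1$ in parallel with each $g_h$. The network is then a double path.

**Lemma 2.** *Let all means of the scheme equal $1/d$. With or without storage, the network has a feasible flow of value $d$ if and only if the scheme has a solution.*

**Proof.** Consider a trip with a valid assignment. Its path has length $T$, so it starts at time 0 and never waits. Up to a constant, its entry time at $g_h$ is the part of $F$ that involves $X_0,\dots,X_{h-1}$.

Equations and links lying entirely within these blocks are satisfied, so they contribute a constant. Those lying entirely within later blocks contribute nothing. Only link $h$ remains, so the entry time is
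$$C_h+M_{j(h)}y_h,$$
where $C_h$ does not depend on the trip. For a flow of value $d$ on such trips, the capacity constraints of $g_h$ are therefore exactly (2).

*If:* Route each valid assignment with weight $d$ times its probability, splitting evenly among identical parallel arcs. Each $e_x$ carries one unit. Each arc parallel to an $e_x$ carries $(d-1)/(\lceil d\rceil-1)\le1$, and each connector carries at most $d/\lceil d\rceil\le1$. The checkpoint arcs respect their capacities by (2).

*Only if:* Divide the weights by $d$ to obtain a random trip. Since $e_x$ is long, $\mathbb E x\le1/d$. Hence
$$\mathbb E F\ge f_0-A/d=0.$$
The deadline gives $F\le0$ on every trip. Therefore $F=0$ on every trip of positive weight, and its assignment is valid. As all $a_x$ are positive, we also get $\mathbb E x=1/d$ for every $x$. The capacities of the checkpoint arcs give (2). ∎

We will use two further devices to write down schemes.

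**Circuits as equations.** For bits $a,b,g$, we have $g=\mathrm{NAND}(a,b)$ exactly when $a+b+2g-g'=2$ for some bit $g'$. Thus a relation recognized by a circuit is the projection of the 0/1 solutions of a linear system. The system has a bounded number of equations per gate, each with a bounded number of bounded coefficients.

**Masking.** Given variables $x_i$ and a new bit $\sigma$, put $\tilde x_i=x_i\oplus\sigma$. Then $\tilde x_i-\sigma=(1-2\sigma)x_i$. For an affine form $\phi=\phi_0+\sum_i\phi_ix_i$, its *masked form*
$$\tilde\phi=\phi_0(1-2\sigma)+\sum_i\phi_i(\tilde x_i-\sigma)=(1-2\sigma)\,\phi(x)\tag{3}$$
is affine in $(\tilde x,\sigma)$. It vanishes when all these variables are set to $1/2$.

To *mask* a linear system, use $(\tilde x,\sigma)$ as its variables and replace each equation $\phi=0$ by $\tilde\phi=0$. By (3), the conditions on $x$ are unchanged. If $\sigma$ is a fair coin independent of $x$, then every new variable has mean $1/2$, whatever the law of $x$.

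## 5. Complexity of sending two units

Let $R\subseteq Y\times Y$ be a directed graph. A probability distribution $\mu$ on $Y$ is *stationary* for $R$ if there is a random pair $(v,v')\in R$ in which both coordinates have law $\mu$. Such pairs can be chained, by drawing each new coordinate conditionally on the preceding one. We reduce from the following problem.

**STATIONARY($m$)**

*Instance:* Circuits recognizing graphs $R_1,\dots,R_m$ on $Y=\{0,\dots,W-1\}$, where $W$ is a power of two and vertices are written in binary.

*Question:* Is some distribution stationary for all $m$ graphs?

**Lemma 3.** *STATIONARY(1) is PSPACE-hard, and STATIONARY(2) is EXPTIME-hard.*

**Proof.** We use deterministic one-tape machines that always halt, and we let halting configurations repeat forever.

A single graph has a stationary distribution exactly when it has a directed cycle. Consider a polynomial-space machine that halts in fewer than $N$ steps, where $\log N$ is polynomial. Take as vertices the pairs $(\kappa,i)$ of a configuration and a counter $0\le i<N$. For $i<N-1$, join $(\kappa,i)$ to $(\mathrm{next}(\kappa),i+1)$. For accepting $\kappa$, join $(\kappa,N-1)$ to $(\kappa_0,0)$, where $\kappa_0$ is the initial configuration. Every cycle passes through $(\kappa_0,0)$, so a cycle exists exactly when the machine accepts.

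Now consider an exponential-time machine and an input of length $n$. Choose a power of two $N$, with $\log N$ polynomial, that exceeds $n+2$ plus twice the running time. We may use a circular tape of $N$ cells. Let $c(i,j)\in\Gamma$ be the content of cell $j$ at time $i$, including the state if the head is there. A fixed rule $\delta:\Gamma^3\to\Gamma$ computes $c(i+1,j)$ from the *true triple* $(c(i,j-1),c(i,j),c(i,j+1))$.

Read $i$ and $j$ modulo $N$. Put $\delta_{i,j}=\delta$ for $i\ne N-1$, and let $\delta_{N-1,j}$ be the constant function $c(0,j)$. Introduce an unknown $\zeta(i,j,a)\ge0$ for every $i,j$ and every triple $a=(a_{-1},a_0,a_1)$ in which $a_0$ does not contain the rejecting state. For all $i,j$, all $\ell\in\{-1,0,1\}$ and all $\gamma\in\Gamma$, require
$$\sum_{a:\ a_\ell=\gamma}\zeta(i,j,a)=\sum_{a:\ \delta_{i-1,j+\ell}(a)=\gamma}\zeta(i-1,j+\ell,a).\tag{4}$$

If the machine accepts, the indicator of the true triples is a nonzero solution. Conversely, take a nonzero solution. Summing (4) over $\gamma$ shows that $\sum_a\zeta(i,j,a)$ does not depend on $(i,j)$, so it is always positive. For $i=0$, the right side of (4) vanishes unless $\gamma=c(0,j+\ell)$. Hence $\zeta(0,j,\cdot)$ is supported on the true triple. By induction, (4) gives the same conclusion for $i=1,\dots,N-1$. Every true triple thus has an unknown, so the machine never rejects.

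Each unknown occurs in (4) three times on a left side and three times on a right side. Take these occurrences as vertices, and leave unused binary codes isolated.

- In $R_1$, the six occurrences of each unknown form a directed cycle.
- In $R_2$, two occurrences are joined in both directions if they lie on opposite sides of the same equation.

A distribution is stationary for $R_1$ exactly when it is supported on occurrences and constant on each six-cycle. Such a distribution is stationary for $R_2$ exactly when the two sides of every equation have equal mass. Equality is necessary because every arc changes sides within one equation. It is sufficient because we can draw $v'$ from the side opposite to $v$, in proportion to the masses.

Thus common stationary distributions correspond to normalized nonzero solutions of (4). The circuits need only increments, decrements, comparisons and a lookup in the input word, so they have size $O(n+\log N)$. ∎

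Given an instance of STATIONARY(2), we now build a scheme for $d=2$ with six checkpoints and no clauses. Put $H=W+1$ and $S=\{\pm1,\dots,\pm W\}$. On $S$, let $\mathrm{Id}$ be the identity relation, let $\mathrm{Neg}=\{(z,-z):z\in S\}$, and let
$$\hat R_i=\{(z,z):z\in S,\ z<0\}\ \cup\ \{(v+1,v'+1):(v,v')\in R_i\}.$$
Blocks $0,\dots,6$ represent, in this order, the relations
$$\mathrm{Id},\ \ \mathrm{Neg},\ \ \hat R_1,\ \ \mathrm{Neg},\ \ \hat R_2,\ \ \mathrm{Neg},\ \ \mathrm{Id}.$$

For each block, write a linear system saying that a pair $(z,z')$ belongs to its relation. We encode the pair by the binary digits of $z+W$ and $z'+W$, so $z$ and $z'$ are affine forms. Mask each block with its own bit, and prescribe mean $1/2$ for all variables.

Let $\mathrm{out}_h$ be the masked form of $H+z'$ in block $h-1$, and let $\mathrm{in}_h$ be the masked form of $H+z$ in block $h$. All widths are $2H$.

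**Theorem 1.** *With or without storage, the bridge problem is EXPTIME-complete, even for demand 2 on double paths with unit capacities and at most six short arcs.*

**Proof.** Membership was noted in Section 2. By Lemmas 2 and 3, it suffices to show that the scheme has a solution if and only if $R_1$ and $R_2$ have a common stationary distribution.

Both $H+z$ and $H+z'$ are positive. By (3), the links therefore say that all blocks have the same masking bit $\sigma$, and that the output of block $h-1$ equals the input of block $h$. Call this value $z_h$. Then
$$y_h=(1-2\sigma)(H+z_h).$$

Complementing all variables of the scheme flips $\sigma$ and preserves the unmasked variables. It negates every $y_h$, so it maps solutions to solutions. By averaging a solution with its complement, we may restrict attention to distributions in which $\sigma$ is a fair coin independent of the unmasked variables. The prescribed means then hold automatically.

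Consider the window $[-H-a,H-a)$ for an integer $a$. If $|a|>H$, it lies on one side of zero and has probability at most $1/2$. If $|a|\le H$, its probability is
$$\tfrac12\Pr(z_h\le a)+\tfrac12\Pr(z_h<-a).$$
Hence (2) is equivalent to
$$\Pr(-z_h>a)\le\Pr(z_h>a)\qquad(h=1,\dots,6,\ \ a\in\mathbb Z).\tag{5}$$
For $h=1,3,5$ we have $z_{h+1}=-z_h$, so the inequalities for $h+1$ are the reverses of those for $h$. Thus (5) holds exactly when every $z_h$ has a law symmetric about zero.

*If:* Let $\mu$ be stationary for both graphs. Draw $v,v',v''$, each with law $\mu$, such that $(v,v')\in R_1$ and $(v',v'')\in R_2$. Using an independent fair coin, let $(z_2,z_3,z_4,z_5)$ be one of
$$(v+1,\ v'+1,\ -v'-1,\ -v'-1),\qquad(-v'-1,\ -v'-1,\ v'+1,\ v''+1).$$
Put $z_1=-z_2$ and $z_6=-z_5$. All the relations hold and all six laws are symmetric. Filling in the circuit variables and masking gives a solution.

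*Only if:* By symmetry, the law $\mu_h$ of $|z_h|-1$ is unchanged by conditioning on the sign of $z_h$. The relation $\hat R_1$ preserves signs and fixes negative values. Conditioning on $z_2<0$ therefore gives $\mu_2=\mu_3$. Conditioning on $z_2>0$ then shows that this distribution is stationary for $R_1$. In the same way, $\mu_4=\mu_5$ is stationary for $R_2$. Finally, $z_4=-z_3$ gives $\mu_3=\mu_4$. ∎

## 6. Complexity for other demands

We return to an arbitrary fixed $d=p/q>1$. On general acyclic networks we may use clauses, and these let us prescribe other means.

**Lemma 4.** *Fix an integer $\beta\ge2$. A scheme without clauses whose means lie in $\{1/\beta,\dots,(\beta-1)/\beta\}$ can be converted in polynomial time into a scheme with all means $1/d$. Solvability and the number of checkpoints are preserved.*

**Proof.** Replace a variable $x$ of mean $b/\beta$ by two sets $U$ and $U'$, each of $\beta p$ variables, in the same block. Add an equation saying that exactly $2\beta q$ of these variables equal 1. Put $\xi=\sum_{x'\in U}x'-\beta q$.

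For every assignment to $U\cup U'$ with $2\beta q$ ones and $\xi\notin\{-b,\beta-b\}$, add the clause formed by its zero variables. Among assignments with $2\beta q$ ones, this clause excludes only the given one. A constant number of clauses thus forces $(\xi+b)/\beta\in\{0,1\}$. Substitute this expression for $x$. Once all variables are replaced, multiply the original equations, checkpoint forms and widths by $\beta$.

In a solution of the new scheme, $\mathbb E\xi=0$, so $x$ has mean $b/\beta$. This gives a solution of the old scheme.

Conversely, take a solution of the old scheme and put $\xi=\beta x-b$. Choose uniformly $\beta q+\xi$ ones in $U$ and $\beta q-\xi$ ones in $U'$. Both counts lie between 0 and $\beta p$, since $|\xi|<\beta$ and $1\le q<p$. As $\mathbb E\xi=0$, every new variable has mean $q/p$. ∎

**Theorem 2.** *Fix a rational $d>1$ and an integer $k\ge0$. With or without storage, BDT$(d,k)$ is*

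- *NP-complete if $k\le1$;*
- *PSPACE-complete if $k=2$ and $d\le2$;*
- *EXPTIME-complete in all other cases.*

*The lower bounds hold with unit capacities.*

**Proof.** The upper bounds are in Sections 2 and 3.

For NP-hardness, take a PARTITION instance with sizes $a_i$ of total $2L$. Use the scheme with no checkpoints, the single equation $\sum_i a_ix_i=L$, and means $1/2$. A valid assignment and its complement, each with probability $1/2$, form a solution. So the scheme is solvable exactly when a partition exists, and Lemmas 4 and 2 apply.

Since $k$ is only an upper bound on the number of short arcs, three reductions remain. In each, we define relations $R_{c,h}$ on $Y$ for *classes* $c=0,\dots,p-1$ and blocks $h=0,\dots,k$. All are the identity, except for those in the last column below.

| Case | Reduction from | Exceptions |
|---|---|---|
| $d>1,\ k=2$ | STATIONARY(1) | $R_{q,1}=R_1$ |
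| $d>1,\ k=3$ | STATIONARY(2) | $R_{q,1}=R_1,\ R_{q,2}=R_2$ |
| $d>2,\ k=2$ | STATIONARY(2) | $R_{q,1}=R_1,\ R_{2q,1}=R_2$ |

Class $2q$ exists in the last case because $p>2q$. As before, put $H=W+1$.

*The scheme.* Block $h$ has its own variables $\chi_0,\dots,\chi_{p-1}$, of mean $1/p$, with $\sum_c\chi_c=1$. For each $c$, it contains a separate masked linear system for $(v,v')\in R_{c,h}$. Let $z_c$ and $z_c'$ be the masked forms of $v+1$ and $v'+1$. Multiply the constant terms of this system and of these two forms by $\chi_c$.

For each variable $x$ of the masked system, including its masking bit, add a variable $x^*$ and the equation $x+x^*=\chi_c$. Both $x$ and $x^*$ have prescribed mean $1/(2p)$.

If $\chi_c=0$, all variables of this system vanish, and $z_c=z_c'=0$. If $\chi_c=1$, the system says that
$$(z_c,z_c')=\pm(v+1,v'+1)\quad\text{for some }(v,v')\in R_{c,h}.$$
Both forms are now homogeneous, and they vanish at the point where $\chi_c=1$ and their other variables equal $1/2$. The prescribed means are $1/p$ times this point. They therefore force
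$$\mathbb E z_c=\mathbb E z_c'=0.\tag{6}$$

Using blocks $h-1$ and $h$ respectively, put
$$\mathrm{out}_h=\sum_c(2Hc\,\chi_c+z_c'),\qquad \mathrm{in}_h=\sum_c(2Hc\,\chi_c+z_c),\qquad w_h=2Hq.$$
Lemma 4 with $\beta=2p$, followed by Lemma 2, turns this scheme into an equivalent instance of BDT$(d,k)$ with unit capacities.

*The checkpoints.* A number $2Hc+z$ with $|z|<H$ determines both $c$ and $z$. A valid assignment therefore selects the same class $c$ in every block, and $y_h=2Hc+Z_h$ with $1\le|Z_h|\le W$. Under the prescribed means, each class has probability $1/p$, and (6) gives $\mathbb E(Z_h\mid c)=0$.

Every window has the form $[2Hc+a,\ 2H(c+q)+a)$ with integers $c$ and $-H<a\le H$. It contains the part of class $c$ with $Z_h\ge a$, all of the $q-1$ intermediate classes, and the part of class $c+q$ with $Z_h<a$.

If $c<0$ or $c+q\ge p$, the window meets at most $q$ existing classes, so (2) holds. Otherwise (2) says that
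$$\Pr(Z_h\ge a\mid c)\le\Pr(Z_h\ge a\mid c+q).$$
Summed over $-H<a\le H$, each side gives $H$ plus the conditional mean of $Z_h$, which is zero. So all these inequalities must be equalities. Given the prescribed means, (2) thus holds exactly when, at every checkpoint, $Z_h$ has the same law in classes $c$ and $c+q$ for all $0\le c<p-q$.

We claim that the scheme is solvable if and only if the given graphs have a common stationary distribution.

*If:* Let $\mu$ be such a distribution. Choose $c$ uniformly. Given $c$, draw $v_0,\dots,v_{k+1}$, each with law $\mu$, so that $(v_h,v_{h+1})\in R_{c,h}$ for every $h$. Fill in the systems of class $c$, masking them all with one independent fair coin, and set the other systems to zero. The prescribed means hold. The law of $Z_h$ is the same in every class, so (2) holds as well.

*Only if:* Class 0 uses the identity in every block. Hence the law $\mu$ of $|Z_h|-1$ in class 0 does not depend on $h$. Class $q$, and class $2q$ if it exists, have this same law at every checkpoint. Each given graph is the relation of one of these classes between two consecutive checkpoints. So $\mu$ is stationary for each of them.

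Lemma 3 completes the proof. ∎

## 7. Concluding remarks

### 7.1 Dependence on the time horizon

The linear program of [8] solves the problem in time polynomial in $T$ and the input size. Some fixed power of $T$ is unavoidable.

**Corollary 1.** *There is an $\varepsilon>0$ such that no deterministic algorithm decides all instances $I$ of Theorem 1 in time $T^{\varepsilon}|I|^{O(1)}$.*

**Proof.** By the time hierarchy theorem [10], some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For this language, the circuits of Lemma 3 have size $O(n)$.

After padding, the scheme of Section 5 has $\nu=O(n)$ variables and $O(n)$ equations with $B_j=O(1)$. Its six links have $B_j=2^{O(n)}$, and its widths are $2^{O(n)}$. In Section 4 we have $A\le\sum_jM_j(B_j-1)<\prod_jB_j$, so
$$T\le\Big(2\nu+\sum_h w_h\Big)\prod_jB_j\le2^{bn}$$
for a constant $b$. An algorithm with $\varepsilon=1/(2b)$ would decide the language in time $2^{n/2}n^{O(1)}$, a contradiction. ∎

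### 7.2 Integer flows

An integer flow of value 2 in an acyclic network consists of two trips, which form a polynomial certificate. Together with the reduction in [8], this shows that the integer problem for demand 2 on double paths is NP-complete. By Theorem 1, its linear relaxation is strictly harder unless NP = EXPTIME.

### 7.3 Other networks

The thresholds of Theorem 2 concern general acyclic networks. We do not know the least number of short arcs that makes double paths EXPTIME-hard. We also do not know whether the PSPACE bound survives when storage is forbidden and the two short arcs may form a directed cycle.
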